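\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ent}{\mathsf{h}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Optimal local recovery from one-sided seeds on the sparse directed two-community block model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal local recovery from one-sided seeds}
\institute{}
\maketitle

\begin{abstract}
We study the sparse directed stochastic block model with two communities and edge probabilities $a/n$ within and $b/n$ across them. We prove that, as $n\to\infty$, a local algorithm of radius $t$ comes exponentially close in $t$ to the smallest misclassification error achievable from the entire graph. This holds for all distinct $a,b>0$, all community proportions and all i.i.d.\ vertex side information, except when the proportions are equal and the side information is uninformative. In particular it holds when a positive fraction of just one community is revealed as seeds, and then no model parameter needs to be known. For equal proportions and known seeding rates, we also show that dividing a given fraction of seeds evenly between the communities is the worst allocation, as measured by the conditional entropy of the labels. When that fraction is small, taking all the seeds from one community is the best. The proofs rest on a contraction estimate for density evolution in a Hilbert space of Hellinger transforms.

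\keywords{Seed set expansion \and directed stochastic block model \and belief propagation \and local weak convergence \and Hellinger transform.}
\end{abstract}

\section{Introduction}

A common task on a large network is to find the members of a community starting from some known members, called seeds. The usual test case is the sparse stochastic block model (SBM), in which two vertices are linked with probability $a/n$ if they belong to the same community and $b/n$ otherwise. For two undirected communities of equal size and no seeds, a partition correlated with the truth can be found if and only if $(a-b)^2>2(a+b)$ \cite{mns1,massoulie,mns2}. The algorithms that achieve this use the whole graph. Seeds make it possible to use local algorithms, which classify a vertex from a neighborhood of bounded radius and can be run in a distributed way.

Banerjee, Deka and Olvera-Cravioto \cite{bdo} analyzed one such method, PageRank Nibble \cite{acl}, on the sparse directed SBM (dSBM) with two equal communities and seeds in only one of them. They bounded its error when $a+b$ is large and $b/a$ is small. They asked how to treat communities of unequal or unknown sizes, and whether inference improves with seeds from both communities or with knowledge of the subgraph spanned by the seeds. Behind these questions lies a more basic one: how much accuracy is lost by being local?

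For a model that is invariant under exchanging the two communities, the answer is that nothing is lost. This was conjectured by Kanade, Mossel and Schramm \cite{kms} and by Mossel and Xu \cite{mx1}, and proved by Yu and Polyanskiy \cite{yp} after partial results in \cite{mns3,kms,mx1,acgp}. The main point is that the distributional recursion of belief propagation, known as density evolution, has only one nontrivial fixed point. The theorem of \cite{yp} requires equal sizes and symmetric side information, and the channel comparison on which it rests fails for one-sided seeds (see Section~\ref{sec:remarks}).

Much less has been proved without symmetry. For unequal sizes, cavity computations predict that the phase transition disappears \cite{zmn}. Dominguez and Mourrat proved uniqueness of the fixed point at small signal-to-noise ratio \cite[Proposition~1.3]{dm2}. Results for more general kernels in the limit of large degrees appear in \cite{mx2,clm}, together with numerical evidence that asymmetry can create several fixed points.

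We settle the question for the kernel of \cite{bdo}. For all distinct $a,b>0$, all community proportions and all i.i.d.\ side information, density evolution has a unique fixed point and local belief propagation is asymptotically optimal. The only case excluded is that of equal proportions with uninformative side information, where the conclusion can fail. With one-sided seeds, the subgraph spanned by the seeds and two average degrees supply all the parameters. Finally, for equal proportions and known seeding rates, one-sided seeds leave strictly less entropy in the labels than the same number of seeds divided evenly.

The proof represents a distribution of beliefs by its Hellinger transform \cite{lecam}. Combining the evidence from different neighbors then becomes multiplication, and the noise along an edge is diagonal in a basis of orthogonal polynomials. Asymmetry in the messages affects only the phase of the resulting multiplier, so it suffices to bound its modulus. The value of the transform at zero is the Bhattacharyya coefficient, which was used in \cite{acgp} to prove uniqueness at large signal-to-noise ratio. Fourier and moment representations of symmetric channels are also familiar in coding theory \cite{ru}.

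\section{Main Results}

Fix distinct $a,b>0$ and $\pi_1=1-\pi_2\in(0,1)$. Let $(\sigma_v,Y_v)$, $1\le v\le n$, be i.i.d.\ pairs whose law does not depend on $n$. The label $\sigma_v$ equals $+1$ (community 1) with probability $\pi_1$, and $-1$ (community 2) otherwise. The side information $Y_v$ takes values in any standard Borel space. Given these pairs, each ordered pair $(v,w)$ of distinct vertices belongs to the edge set $E_n$ of $G_n$ independently, with probability $a/n$ if $\sigma_v=\sigma_w$ and $b/n$ otherwise. We observe $G_n$ and $Y=(Y_v)$. This is the model of \cite{bdo}, with independent labels in place of prescribed community sizes. Set
$$d=a+b,\qquad \theta=\frac{a-b}{a+b},\qquad \lambda=d\theta^2,\qquad \bar m=\pi_1-\pi_2,$$
so that the edge probability is $d(1+\theta\sigma_v\sigma_w)/(2n)$.

Let $\eta_v=\bbE[\sigma_v\mid Y_v]$ and let $\nu$ be its law. Our only assumption is
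\begin{equation}\label{assump}
\nu\ne\delta_0 .
\end{equation}
It fails exactly when $\pi_1=\pi_2$ and $Y_v$ is independent of $\sigma_v$.

The main example is that of \emph{seeds with rates} $(s_1,s_2)$, where a vertex of community $i$ has its label revealed with probability $s_i$. Then $\eta_v=\sigma_v$ for a seed, and for any other vertex
$$\eta_v=\frac{\pi_1(1-s_1)-\pi_2(1-s_2)}{\pi_1(1-s_1)+\pi_2(1-s_2)}.$$
The setting of \cite{bdo} corresponds to $\pi_1=\pi_2$ and $s_2=0$.

For $\eta\in[-1,1]$ and a finite family $(x_i)$ in $[-1,1]$, define
\begin{equation}\label{bp}
\Phi(\eta;(x_i))=\frac{W_+-W_-}{W_++W_-},\qquad W_\pm=(1\pm\eta)\,e^{\mp d\theta\bar m}\prod_i(1\pm\theta x_i).
\end{equation}
Let $\partial v$ be the set of inbound and outbound neighbors of $v$. The local algorithm of radius $t\ge1$ is belief propagation:
\begin{enumerate}
\item Set $x^0_{u\to v}=\eta_u$ for all neighbors $u,v$.
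\item For $1\le j<t$, set $x^{j}_{u\to v}=\Phi(\eta_u;(x^{j-1}_{w\to u})_{w\in\partial u\setminus\{v\}})$.
\item Set $x_v^t=\Phi(\eta_v;(x^{t-1}_{w\to v})_{w\in\partial v})$. Assign $v$ to community 1 if and only if $x^t_v>0$.
\end{enumerate}
Each round takes $O(n+|E_n|)$ arithmetic operations, like a PageRank iteration.

Let $\cP$ be the set of probability measures on $[-1,1]$ with mean $\bar m$. For $\mu\in\cP$, sample $(\sigma,\eta)$ with the law of $(\sigma_v,\eta_v)$. Given this pair, let $(x_i)$ be a Poisson process with intensity $d\,(1+\theta\sigma x)\mu(dx)$. The density evolution map $\Gamma$ sends $\mu$ to the law of $\Phi(\eta;(x_i))$.

Our first theorem compares $x_v^t$ with the posterior mean given all the data, $X_v=\bbE[\sigma_v\mid G_n,Y]$.

\begin{theorem}\label{thm:local}
Let $a,b>0$ be distinct, let $\pi_1\in(0,1)$, and assume \eqref{assump}. Then $\Gamma$ has exactly one fixed point $\mu^*$ in $\cP$. For each fixed $v$, the law of $X_v$ converges weakly to $\mu^*$. Moreover, there are $C<\infty$ and $\gamma<1$, depending on $a,b,\nu$, such that for all $t\ge1$,
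$$\limsup_{n\to\infty}\ \big(\bbE[(X_v-x_v^t)^2]\big)^{1/2}\le C\gamma^t.$$
\end{theorem}

\begin{remark}
Assumption \eqref{assump} cannot be removed. If $\nu=\delta_0$, all messages are zero and $\delta_0$ is a fixed point, while for $\lambda>1$ there is a second one \cite{ekps}. The proofs of both theorems in this section apply equally to the undirected SBM, with $d=(a+b)/2$.
\end{remark}

By the \emph{error} of a classifier we mean the expected proportion of misclassified vertices.

\begin{corollary}\label{cor:error}
Under the hypotheses of Theorem~\ref{thm:local}, the smallest error of any classifier based on $(G_n,Y)$ converges to
$$\delta^*=\frac12\Big(1-\int|x|\,\mu^*(dx)\Big),$$
and the error of the local algorithm of radius $t$ is at most $\delta^*+C\gamma^t+o(1)$.
\end{corollary}

\begin{proof}
The best classifier uses the sign of $X_v$ and has error $(1-\bbE|X_v|)/2$. Using the sign of another function $x$ of the data adds at most $\bbE[|X_v|\,1(xX_v\le0)]\le\bbE|X_v-x|$. \qed
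\end{proof}

The algorithm uses $a$, $b$, $\pi_1$ and the seeding rates. With one-sided seeds these can be read off from four counts. Let $\cS$ be the seed set, and put
$$\tilde a=\frac{n\,|E_n\cap(\cS\times\cS)|}{|\cS|^2},\qquad D_1=\frac{|\{(v,w)\in E_n:v\in\cS\}|}{|\cS|},\qquad D=\frac{|E_n|}{n},$$
$$\tilde\pi_1=\frac{\tilde a-D}{2(\tilde a-D_1)},\qquad \tilde b=\tilde a-\frac{\tilde a-D_1}{1-\tilde\pi_1},\qquad \tilde s=\frac{|\cS|}{n\tilde\pi_1}.$$
If these values are undefined or inadmissible, replace them by any admissible ones.

\begin{corollary}\label{cor:free}
Let $a,b>0$ be distinct, let $\pi_1\in(0,1)$, and let the seeds have rates $(s,0)$ with $0<s<1$. The algorithm of radius $t$, run with $(\tilde a,\tilde b,\tilde\pi_1,\tilde s)$, has error at most $\delta^*+C\gamma^t+o(1)$.
\end{corollary}

\begin{proof}
By the law of large numbers we have, in probability,
$$\frac{|\cS|}n\to\pi_1s,\quad \tilde a\to a,\quad D_1\to a-\pi_2(a-b),\quad D\to a-2\pi_1\pi_2(a-b).$$
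Hence the four estimates are consistent. The size of the ball of radius $t$ around $v$ is tight, and for each ball $x_v^t$ is continuous in the parameters. Using the estimates therefore changes $x_v^t$ by $o(1)$ in $L^1$, and the proof of Corollary~\ref{cor:error} applies. \qed
\end{proof}

We next ask where the seeds should be taken. We measure the remaining uncertainty by
$$\cH(\nu)=\lim_{n\to\infty}\frac1n H(\sigma_1,\dots,\sigma_n\mid G_n,Y),$$
where $H$ is conditional entropy. Lemma~\ref{lem:entropy} shows that the limit exists under \eqref{assump}. When $\pi_1=\pi_2$ and the seeds have rates $(s_1,s_2)\ne(0,0)$, we denote it by $\cH(s_1,s_2)$. The expected proportion of seeds is then $\bar s=(s_1+s_2)/2$.

\begin{theorem}\label{thm:seeds}
Fix distinct $a,b>0$.
\begin{enumerate}
\item[(a)] For every $\pi_1\in(0,1)$ and all side information satisfying \eqref{assump},
$$\cH(\nu)\le\cH(1-Z,1-Z),\qquad\text{where } Z=\int\sqrt{1-x^2}\,\nu(dx).$$
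\item[(b)] If $s_1\ne s_2$, then $\cH(s_1,s_2)<\cH(\bar s,\bar s)$.
\item[(c)] There is $s_0=s_0(a,b)\in(0,1/2)$ such that, for each fixed $\bar s\in(0,s_0]$, $\cH(s_1,s_2)$ is strictly decreasing in $|s_1-s_2|$. Thus it is smallest exactly when all the seeds are in one community.
\end{enumerate}
\end{theorem}

\begin{remark}
By (a), when the communities are equal, $sn/2$ seeds from one of them are worth at least as much as $(1-\sqrt{1-s})\,n$ seeds divided evenly. The rates are part of the model, so when they differ, the fact that a vertex is not a seed carries information. Part (b) says that interactions through the graph never cancel this advantage.
\end{remark}

\section{Proofs}

We first write $\Gamma$ as a map on a Hilbert space. We then show that it contracts at every fixed point (Proposition~\ref{prop:stable}), and deduce both theorems from this.

\subsection{The Hellinger transform}

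For $\xi\in\bbR$ and $|x|<1$, let
$$\chi_x(\xi)=(1+x)^{\frac{1+i\xi}2}(1-x)^{\frac{1-i\xi}2}=\sqrt{1-x^2}\;e^{i\xi\artanh x},$$
and let $\chi_{\pm1}=0$. This is continuous in $x\in[-1,1]$, and $\overline{\chi_x(\xi)}=\chi_{-x}(\xi)=\chi_x(-\xi)$. For a probability measure $\mu$ on $[-1,1]$, define
$$\hat\mu=\int\chi_x\,\mu(dx),\qquad \Psi_\mu(\xi)=d\int\big(1+i\xi\theta x-\chi_{\theta x}(\xi)\big)\,\mu(dx),$$
$$\psi_\mu=\re\Psi_\mu,\qquad V_\mu=e^{-\psi_\mu},\qquad m_k(\mu)=\int x^k\mu(dx).$$
The functions $\re\hat\mu$ and $\psi_\mu$ are even, $\im\hat\mu$ is odd, and $0\le\psi_\mu(0)\le\psi_\mu\le2d$. If $\mu\neq\delta_0$, then $\psi_\mu(0)>0$.

\begin{lemma}\label{lem:transform}
For any $\nu$, including $\delta_0$, and any $\mu\in\cP$, we have $\Gamma\mu\in\cP$, $m_2(\Gamma\mu)\ge m_2(\nu)$, and $\widehat{\Gamma\mu}=\hat\nu\,e^{-\Psi_\mu}$.
\end{lemma}

\begin{proof}
Let $\bbP_0$ be the law under which $\eta\sim\nu$ and $(x_i)$ is an independent Poisson process with intensity $d\cdot\mu$. In the definition of $\Gamma$, the law of $(\eta,(x_i))$ on the event $\{\sigma=\pm1\}$ has density $W_\pm/2$ with respect to $\bbP_0$. Hence $\Phi=\bbE[\sigma\mid\eta,(x_i)]$, which gives the first two claims. Moreover,
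$$\widehat{\Gamma\mu}(\xi)=\bbE_0\Big[W_+^{\frac{1+i\xi}2}W_-^{\frac{1-i\xi}2}\Big]=\hat\nu(\xi)\,e^{-i\xi d\theta\bar m}\,\bbE_0\prod_i\chi_{\theta x_i}(\xi),$$
and the exponential formula for Poisson processes gives the third. \qed
\end{proof}

Let $p_1(d\xi)=\frac12\sech(\pi\xi/2)\,d\xi$ be the hyperbolic secant distribution, whose characteristic function is $\sech h$. The addition formula for $\cosh$ gives, for $|x|<1$ and $|y|\le1$,
\begin{equation}\label{kernel}
\int\chi_x\overline{\chi_y}\,dp_1=\frac{(1-x^2)(1-y^2)}{1-xy}.
\end{equation}
Let $w(d\xi)=p_1(d\xi)/(1+\xi^2)$. From now on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the complex space $L^2(w)$.

For complex $|x|<1$ we have $|\im\artanh x|<\pi/4$. So $x\mapsto\chi_x$ is an analytic map from the unit disc to $L^2(w)$, with an expansion $\chi_x=\sum_{k\ge0}P_k\,x^k$. Differentiation gives
\begin{equation}\label{ode}
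\partial_x^2\chi_x=-\frac{1+\xi^2}{(1-x^2)^2}\,\chi_x .
\end{equation}
In particular $P_0=1$, $P_1=i\xi$, $P_2=-(1+\xi^2)/2$ and $P_3=-i\xi(1+\xi^2)/6$. The function $P_k$ is real and even for even $k$, and purely imaginary and odd for odd $k$. Up to normalization, the $P_k/(1+\xi^2)$ with $k\ge2$ are Meixner--Pollaczek polynomials \cite{kls}. We prove what we need about them.

\begin{lemma}\label{lem:basis}
The functions $e_k=\sqrt{k(k-1)}\,P_k$, $k\ge2$, are orthonormal in $L^2(w)$. For every probability measure $\mu$ on $[-1,1]$,
\begin{equation}\label{coeff}
\langle\hat\mu,e_k\rangle=\frac{m_k(\mu)-m_{k\bmod2}(\mu)}{\sqrt{k(k-1)}},\qquad \int\hat\mu\,dw=\int\ent\,d\mu,
\end{equation}
where $\ent(x)$ is the entropy, in nats, of a $\pm1$ variable with mean $x$.
\end{lemma}

\begin{proof}
By \eqref{kernel} and \eqref{ode},
$$\langle\partial_x^2\chi_x,\chi_y\rangle=-\frac{1-y^2}{(1-x^2)(1-xy)}=\frac{y^2}{1-xy}-\frac{1+xy}{1-x^2}.$$
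Comparing coefficients of $x^{k-2}$ gives $k(k-1)\langle P_k,\chi_y\rangle=y^k-y^{k\bmod2}$. Expanding in $y$ proves orthonormality, and integrating in $y$ proves the first formula. For the second, $\int\chi_x\,dw$ and $\ent(x)$ are both continuous on $[-1,1]$, vanish at $\pm1$, and have second derivative $-1/(1-x^2)$. So they are equal. \qed
\end{proof}

By \eqref{coeff}, a measure in $\cP$ is determined by its transform. Define self-adjoint operators on $L^2(w)$ by
$$Tf=\sum_{k\ge2}d\theta^k\langle f,e_k\rangle e_k,\qquad Bf=\sum_{k\ge2}\sqrt{d|\theta|^k}\,\langle f,e_k\rangle e_k .$$
Both preserve parity and map real functions to real functions. We have $T=BJB$, where the isometry $J$ multiplies even functions by $1$ and odd functions by $\sgn\theta$. We will also use the function
$$K=\Big(\sum_{k\ge2}d|\theta|^k|e_k|^2\Big)^{1/2}\in L^2(w).$$

Let $\mu_\infty=\pi_1\delta_1+\pi_2\delta_{-1}$ and $\Psi_\infty=\Psi_{\mu_\infty}$. Since $\Psi_\mu=-\sum_{k\ge2}d\theta^km_k(\mu)P_k$, formula \eqref{coeff} gives, for $\mu\in\cP$,
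\begin{equation}\label{recursion}
\Psi_\mu=\Psi_\infty-T\hat\mu,\qquad \widehat{\Gamma\mu}=\hat\nu\,\exp(-\Psi_\infty+T\hat\mu).
\end{equation}

Define $r(\mu)=\|V_\mu^{1/2}B\|^2=\|BV_\mu^{1/2}\|^2$, with operator norms. This is the best constant in the inequality
\begin{equation}\label{rdef}
\|Bf\|^2\le r(\mu)\int|f|^2e^{\psi_\mu}\,dw .
\end{equation}
By Cauchy--Schwarz, any function $M$ with $|M|\le(V_\mu+V_{\mu'})/2$ satisfies
\begin{equation}\label{multiplier}
\|BMB\|\le\frac{r(\mu)+r(\mu')}2 .
\end{equation}
For $\mu,\mu'\in\cP$, \eqref{recursion} gives $\widehat{\Gamma\mu}-\widehat{\Gamma\mu'}=M\,T(\hat\mu-\hat\mu')$, where
$$M=\hat\nu\int_0^1e^{-t\Psi_\mu-(1-t)\Psi_{\mu'}}\,dt .$$
Convexity of the exponential shows that $|M|\le(V_\mu+V_{\mu'})/2$. Therefore
\begin{equation}\label{contraction}
\big\|B(\widehat{\Gamma\mu}-\widehat{\Gamma\mu'})\big\|\le\frac{r(\mu)+r(\mu')}2\,\big\|B(\hat\mu-\hat\mu')\big\| .
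\end{equation}

\subsection{Every fixed point is stable}

Throughout this subsection, $\mu$ is a probability measure on $[-1,1]$ such that
\begin{equation}\label{super}
\mu\ne\delta_0\qquad\text{and}\qquad|\hat\mu|\le e^{-\psi_\mu}.
\end{equation}
By Lemma~\ref{lem:transform} and \eqref{assump}, every fixed point of $\Gamma$ has these properties. Note that they involve neither $\nu$ nor $\pi_1$. We abbreviate
$$\psi=\psi_\mu,\qquad \psi_0=\psi(0)>0,\qquad \alpha=\lambda m_2(\mu)=\int\psi\,dp_1 .$$
In integrals against $\mu(dx)$ we write $u=\theta x$ and $z=\sqrt{1-u^2}$.

\begin{lemma}\label{lem:integrals}
We have
$$\int e^{-\psi}dp_1\le\frac1{1+\alpha}\qquad\text{and}\qquad\int\frac{|e_j|^2}{\psi}\,dw\le\frac1\alpha\quad\text{for } j=2,3 .$$
\end{lemma}

\begin{proof}
For $t>0$, the function $e^{-t\psi}$ is the transform of a probability measure $\omega_t$. To see this, apply Lemma~\ref{lem:transform} to the symmetrization of $\mu$, with $\nu=\delta_0$ and with $td$ in place of $d$. Set
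$$q(t)=\int e^{-t\psi}dp_1=\int(1-y^2)\,\omega_t(dy).$$
By \eqref{kernel},
$$\int\chi_y\,(1-\re\chi_u)\,dp_1=\frac{u^2(1-y^2)^2}{1-u^2y^2}\ge u^2(1-y^2)^2 .$$
Integrating against $d\cdot\mu(dx)\,\omega_t(dy)$ gives
\begin{equation}\label{qprime}
-q'(t)\ge\alpha\int(1-y^2)^2\,\omega_t(dy)\ge\alpha\,q(t)^2 .
\end{equation}
Since $q(0)=1$, the first claim follows.

Differentiating the characteristic function of $p_1$ gives
$$\int|e_2|^2e^{i\xi h}\,dw=\sech^3h,\qquad\int|e_3|^2e^{i\xi h}\,dw=4\sech^5h-3\sech^3h\le\sech^3h .$$
Thus $\int|e_j|^2\chi_y\,dw\le(1-y^2)^2$ for $j=2,3$. The first inequality in \eqref{qprime} now yields $\alpha\int|e_j|^2e^{-t\psi}dw\le-q'(t)$. Integrating over $t\in(0,\infty)$ proves the second claim. \qed
\end{proof}

We have $\psi_0=d\int(1-z)\,\mu(dx)$. Let $Q$ be the probability measure proportional to $(1-z)\mu(dx)$, and let $\zeta=\bbE_Q[z]\in(0,1)$. Then
$$\alpha=(1+\zeta)\psi_0,\qquad \psi=\psi_0\,\bbE_Q[\phi_u],\qquad\text{where }\phi_u=\frac{1-\re\chi_u}{1-z}.$$

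\begin{lemma}\label{lem:key}
Suppose that $\lambda>1$, and let $\rho=\max\{1,d\theta^4\}<\lambda$. Then
\begin{equation}\label{key}
\lambda+\zeta\rho<(1+\zeta)\,e^{\psi_0}.
\end{equation}
\end{lemma}

\begin{proof}
For a probability measure $p$ on $\bbR$, let $g_p(x)=\int(1-\re\chi_x)\,dp$, so that $\int\psi\,dp=d\int g_p(u)\,\mu(dx)$. We use \eqref{super}, the inequality $1-e^{-t}>te^{-t/2}$ for $t>0$, and Jensen's inequality for the measure proportional to $\psi\,dp$. They give
\begin{equation}\label{test}
\int g_p\,d\mu\ \ge\int(1-e^{-\psi})\,dp\ >\Big(\int\psi\,dp\Big)\exp\Big(-\frac{\int\psi^2dp}{2\int\psi\,dp}\Big).
\end{equation}
For $p=p_1$ we have $g_p(x)=x^2$. The first inequality in \eqref{test} and Lemma~\ref{lem:integrals} give $\alpha/\lambda\ge\alpha/(1+\alpha)$, that is,
\begin{equation}\label{linear}
\lambda\le1+(1+\zeta)\psi_0 .
\end{equation}

\smallskip\noindent\textbf{Case 1: $\rho=1$.} Then \eqref{key} follows from \eqref{linear} and $1+\psi_0<e^{\psi_0}$.

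\smallskip\noindent\textbf{Case 2: $\zeta^2\le1/5$.} For two values $u,u'$ with corresponding $z,z'$, we have $1-u^2u'^2\ge zz'$. So \eqref{kernel} gives
$$\int(1-\re\chi_u)(1-\re\chi_{u'})\,dp_1=u^2u'^2\Big(1+\frac{z^2z'^2}{1-u^2u'^2}\Big)\le u^2u'^2(1+zz').$$
Integrating in both variables, we get
\begin{align*}
\int\psi^2dp_1&\le\alpha^2+\psi_0^2\,\big(\bbE_Q[z(1+z)]\big)^2\le\psi_0^2\big((1+\zeta)^2+4\zeta^2\big)\\
&\le2(1+\zeta)\psi_0^2=2\alpha\psi_0 .
\end{align*}
Now \eqref{test} gives $\alpha/\lambda>\alpha e^{-\psi_0}$. Hence $\rho<\lambda<e^{\psi_0}$, and \eqref{key} holds.

\smallskip\noindent\textbf{Case 3: $\rho=\lambda\theta^2>1$ and $\zeta^2>1/5$.} Let $p$ be the law of the average of two independent variables with law $p_1$. Its characteristic function is $\sech^2(h/2)$, which equals $2z/(1+z)$ at $h=\artanh u$ and $z^2$ at $h=2\artanh u$. Therefore
$$\int\phi_u\,dp=\frac{1+2z}{1+z}\ge1+\frac z2,$$
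$$\int\phi_u^2\,dp=\frac{1-\frac{4z^2}{1+z}+\frac{z^2(1+z^2)}2}{(1-z)^2}=\frac{2+6z+3z^2+z^3}{2(1+z)}\le1+2z .$$
It follows that $A:=\int\psi\,dp\ge\psi_0(1+\zeta/2)$ and, by Jensen's inequality, that $\int\psi^2dp\le\psi_0^2(1+2\zeta)$. With $\beta=(1-\zeta)/(2+\zeta)$, \eqref{test} gives
\begin{equation}\label{lower}
\int g_p\,d\mu\ge A\,e^{-(1-\beta)\psi_0}.
\end{equation}

For an upper bound, write $g_p(x)=x^2j(1-x^2)$, where $j(t)=1-t/(1+\sqrt t)^2$. The function $j$ is convex, because $j'(t)=-(1+\sqrt t)^{-3}$. Bounding it by its chord on $[0,z^2]$ gives $j(1-x^2)\le j(z^2)+(x^2-u^2)/(1+z)^2$. After multiplication by $u^2$, this becomes
$$\theta^2g_p(x)\le g_p(u)+(\theta^{-2}-1)(1-z)^2 .$$
Integrating against $d\cdot\mu$ and using $\psi_0(1-\zeta)\le2\beta A$, we obtain
$$\lambda\int g_p\,d\mu\le A\big(1+2\beta(\theta^{-2}-1)\big).$$
Together with \eqref{lower}, this yields
\begin{equation}\label{harmonic}
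e^{-(1-\beta)\psi_0}\le\frac{1-2\beta}{\lambda}+\frac{2\beta}{\rho}.
\end{equation}

Suppose that \eqref{key} fails. Then $\Delta:=\lambda-e^{\psi_0}\ge0$ and $e^{\psi_0}-\rho\le\Delta/\zeta$. Multiply \eqref{harmonic} by $e^{\psi_0}$, subtract $1$, and use $\rho\ge1$ to get
$$\beta\psi_0<e^{\beta\psi_0}-1\le\Delta\Big(\frac{2\beta}\zeta-\frac{1-2\beta}\lambda\Big).$$
In particular the last bracket is positive. Put $y=\psi_0/\zeta$. By \eqref{linear} and $e^{\psi_0}\ge1+\psi_0+\psi_0^2/2$, we have $0\le\Delta\le\psi_0\zeta(1-y/2)$. Since $1-2\beta=3\zeta/(2+\zeta)$, it follows that
$$1-\zeta<\Big(1-\frac y2\Big)\Big(2(1-\zeta)-\frac{3\zeta^2}\lambda\Big),$$
or equivalently $3\zeta^2(1-y/2)<\lambda(1-\zeta)(1-y)$. This forces $y<1$. Dividing by $1-y$ and using \eqref{linear} once more gives
$$3\zeta^2\Big(1+\frac y2+\frac{y^2}2\Big)<1-\zeta+\zeta(1-\zeta^2)\,y .$$
But $3\zeta^2>0.6$, $1-\zeta<0.56$ and $\zeta(1-\zeta^2)\le2/(3\sqrt3)<0.4$. Hence $0.3y^2-0.1y+0.04<0$. This is impossible, since the discriminant is negative. \qed
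\end{proof}

\begin{proposition}\label{prop:stable}
If $\mu$ satisfies \eqref{super}, then $r(\mu)<1$. Moreover, every odd $f\in L^2(w)$ satisfies $\|Bf\|^2\le|\theta|\int|f|^2e^{\psi}dw$.
\end{proposition}

\begin{proof}
The operator $B^2$ has norm $\lambda$, and norm $|\theta|\lambda$ on odd functions. If $\lambda\le1$, both claims follow from $\psi\ge\psi_0>0$.

Let $\lambda>1$. By \eqref{key}, $e^{\psi_0}>\rho$. Since $\rho\ge1$, the function $t/(e^t-\rho)$ decreases on $t>\log\rho$. Lemmas~\ref{lem:integrals} and~\ref{lem:key} therefore give, for $j=2,3$,
$$(\lambda-\rho)\int\frac{|e_j|^2}{e^\psi-\rho}\,dw\le\frac{(\lambda-\rho)\,\psi_0}{(e^{\psi_0}-\rho)\,\alpha}=\frac{\lambda-\rho}{(1+\zeta)(e^{\psi_0}-\rho)}=:c<1 .$$
By Cauchy--Schwarz, for any $f$ and $j=2,3$,
$$\rho\|f\|^2+(\lambda-\rho)|\langle f,e_j\rangle|^2\le\rho\|f\|^2+c\int|f|^2(e^\psi-\rho)\,dw\le c'\int|f|^2e^\psi dw,$$
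where $c'=c+(1-c)\rho e^{-\psi_0}<1$. If $f$ is even, Bessel's inequality shows that $\|Bf\|^2$ is at most the left side with $j=2$. If $f$ is odd, $\|Bf\|^2$ is at most $|\theta|$ times the left side with $j=3$. Both sides of \eqref{rdef} split into even and odd parts, so $r(\mu)\le c'$. \qed
\end{proof}

\subsection{Optimality of the local algorithm}

The passage from trees to the graph follows the usual argument of revealing the labels on the boundary of a ball \cite{mns1,mx1,mx2}.

\begin{proof}[of Theorem~\ref{thm:local}]
If $\mu,\mu'\in\cP$ are fixed points, then \eqref{contraction} and Proposition~\ref{prop:stable} give $B(\hat\mu-\hat\mu')=0$. By \eqref{coeff} they have the same moments, so $\mu=\mu'$.

Consider the following Galton--Watson tree. The root label $\sigma$ has law $\mu_\infty$. A node with label $\tau$ has independent Poisson numbers of children with labels $+1$ and $-1$, with means $d\pi_1(1+\theta\tau)$ and $d\pi_2(1-\theta\tau)$. Each node receives side information according to its label. Let $X_t^-$ be the conditional mean of $\sigma$ given the tree and the side information up to depth $t$. Let $X_t^+$ be the conditional mean when the labels at depth $t$ are also given.

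By the density computation in Lemma~\ref{lem:transform}, both are obtained by iterating \eqref{bp}, starting at depth $t$ from the values $\eta$ and from the labels, respectively. Their laws are thus $\mu_t^-=\Gamma^t\nu$ and $\mu_t^+=\Gamma^t\mu_\infty$.

The sequence $X_t^-$ is a bounded martingale. By the branching property, $X_t^+$ is also the conditional mean given the whole tree, all side information and all labels at depths at least $t$. So it is a reverse martingale, and both sequences converge. The identity in Lemma~\ref{lem:transform} passes to weak limits, so both limit laws are fixed points. This proves that $\mu^*$ exists and that $\mu_t^\pm\Rightarrow\mu^*$.

In particular, $V_{\mu_t^\pm}\to V_{\mu^*}$ pointwise. Bounding the operator norm by the Hilbert--Schmidt norm, we get
$$\big\|(V_{\mu_t^\pm}^{1/2}-V_{\mu^*}^{1/2})B\big\|^2\le\int\big|V_{\mu_t^\pm}^{1/2}-V_{\mu^*}^{1/2}\big|^2K^2\,dw\longrightarrow0 .$$
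Hence $r(\mu_t^\pm)\to r(\mu^*)<1$. By \eqref{coeff} and \eqref{contraction}, there are $C<\infty$ and $\gamma<1$ with
\begin{equation}\label{gap}
\bbE[(X_t^+-X_t^-)^2]=m_2(\mu_t^+)-m_2(\mu_t^-)\le\sqrt{2/\lambda}\;\|B(\hat\mu_t^+-\hat\mu_t^-)\|\le C^2\gamma^{2t}.
\end{equation}

We now return to $G_n$, measuring distances without regard to orientation. Fix $t$. By the standard breadth-first coupling, the ball of radius $t$ around $v$, with its labels and side information, converges in total variation to the first $t$ generations of the tree. With high probability it contains no pair of opposite edges. Let $x_v^{t,+}$ be the output of the algorithm started from $x^0_{u\to u'}=\sigma_u$. Then $(x_v^t,x_v^{t,+})\Rightarrow(X_t^-,X_t^+)$.

Let $U$ be the set of vertices at distance less than $t$ from $v$. Let $\cG$ be the $\sigma$-field generated by $G_n$, $Y$ and the labels outside $U$. Given $\cG$, the law of $(\sigma_u)_{u\in U}$ is proportional to
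$$\prod_{u\in U}(1+\sigma_u\eta_u)\prod_{(u,u')\in E_n}(1+\theta\sigma_u\sigma_{u'})\prod_{(u,u')\notin E_n}\Big(1-\frac{d(1+\theta\sigma_u\sigma_{u'})}{2n}\Big),$$
where the last two products run over ordered pairs of distinct vertices that meet $U$. The size of the ball is tight, and $n^{-1}\sum_u\sigma_u\to\bar m$. Hence the last product equals
$$(1+o_P(1))\prod_{u\in U}e^{-d(1+\theta\bar m\sigma_u)},$$
uniformly in the labels on $U$. On a tree, the root mean of the resulting distribution is computed by \eqref{bp}. Thus $\bbE[\sigma_v\mid\cG]-x_v^{t,+}\to0$ in probability.

Since $x_v^t$ is a function of $(G_n,Y)$, Jensen's inequality gives
$$\bbE[(X_v-x_v^t)^2]\le\bbE\big[(\bbE[\sigma_v\mid\cG]-x_v^t)^2\big]\longrightarrow\bbE[(X_t^+-X_t^-)^2].$$
With \eqref{gap}, this proves the stated bound. Finally, $x_v^t$ has limit law $\mu_t^-$, and $\mu_t^-\Rightarrow\mu^*$. So the law of $X_v$ converges to $\mu^*$. \qed
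\end{proof}

\subsection{Allocation of the seeds}

For $\nu\ne\delta_0$, let $\mu^*$ be the corresponding fixed point. Write $F=\hat\mu^*$ and $V=V_{\mu^*}$, so that $|F|=|\hat\nu|\,V$. Define
\begin{align}
\cF(\nu)&=\int F\,dw-\frac12\int F\cdot TF\,dw\notag\\
&=\int\re F\,dw-\frac12\|B\re F\|^2+\frac{\sgn\theta}2\|B\im F\|^2.\label{functional}
\end{align}
We identify $\cF$ with $\cH$ by integrating over an erasure probability, as was done for the symmetric model in \cite{acgp}. For $a<b$, a variational formula for the limiting mutual information is given in \cite{dm1}.

\begin{lemma}\label{lem:entropy}
Let $\nu,\nu'\ne\delta_0$ have the same mean, and suppose that $\hat\nu'=\hat\nu e^{\ell}$ with $\ell\in L^2(w)$. Then
\begin{equation}\label{derivative}
\cF(\nu')-\cF(\nu)=\int F\ell\,dw+O(\|\ell\|^2),
\end{equation}
with a constant depending only on $a,b,\nu$. Moreover, $\cH(\nu)$ exists, and
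\begin{equation}\label{area}
\cH(\nu)=\cF(\nu)=\int_0^1\Big(\int F_\tau\,dw\Big)\frac{d\tau}\tau,
\end{equation}
where $F_\tau$ is the transform of the fixed point for $\nu_\tau=\tau\nu+(1-\tau)\mu_\infty$.
\end{lemma}

\begin{proof}
Let $F',V'$ correspond to $\nu'$. By \eqref{recursion}, $F'=Fe^{L}$ with $L=\ell+T(F'-F)$. For $t\in[0,1]$ we have $|Fe^{tL}|\le(1-t)V+tV'\le1$. Hence $F'-F=ML$ for some $M$ with $|M|\le(V+V')/2$, and also $|F'-F-FL|\le|L|^2/2$. By \eqref{multiplier} and Proposition~\ref{prop:stable},
$$\|B(F'-F)\|\le\sqrt\lambda\,\|\ell\|+\frac{1+r(\mu^*)}2\,\|B(F'-F)\| .$$
So $\|B(F'-F)\|$ and $\|L\|$ are $O(\|\ell\|)$. The bilinear form $\int f\cdot Tg\,dw$ is symmetric, and therefore
$$\cF(\nu')-\cF(\nu)=\int FL\,dw-\int F\cdot T(F'-F)\,dw+O(\|\ell\|^2).$$
This is \eqref{derivative}. Since $\hat\nu_\tau=\tau\hat\nu$, it follows that $\cF(\nu_\tau)$ has derivative $\tau^{-1}\int F_\tau\,dw$. As $|F_\tau|\le\tau$, this derivative is bounded and $\cF(\nu_\tau)\to0$ when $\tau\to0$. The second equality in \eqref{area} follows.

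For the first, let $Y'_v$ reveal $\sigma_v$ with probability $1-\tau$, independently for each $v$. The side information $(Y_v,Y_v')$ corresponds to $\nu_\tau$. Let $H_n(\tau)$ be the conditional entropy of all the labels given $(G_n,Y,Y')$, so that $H_n(0)=0$. Differentiating in the erasure probability of one vertex at a time gives
$$H_n'(\tau)=\sum_vH\big(\sigma_v\mid G_n,Y,(Y'_u)_{u\ne v}\big)=\frac n\tau\,\bbE\,\ent\big(\bbE[\sigma_1\mid G_n,Y,Y']\big).$$
Thus $0\le H_n'(\tau)/n\le\log2$. By Theorem~\ref{thm:local} and \eqref{coeff}, $H_n'(\tau)/n\to\tau^{-1}\int F_\tau\,dw$. Bounded convergence completes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:seeds}]
\textbf{(a)} By \eqref{rdef}, Proposition~\ref{prop:stable} and $|F|\le V$,
$$\|B\im F\|^2\le\int\frac{|F|^2-(\re F)^2}{V}\,dw\le2\int(|F|-\re F)\,dw .$$
Insert this into \eqref{functional} and use $|\hat\nu|\le Z$ to get
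\begin{equation}\label{phase}
\cH(\nu)\le Z\int V\,dw-\frac12\|B\re F\|^2 .
\end{equation}

Let $F_\circ,V_\circ$ correspond to equal communities and seeds with rates $(1-Z,1-Z)$. This model satisfies \eqref{assump} because $Z<1$, and its side information has constant transform $Z$. Its fixed point is symmetric by uniqueness, so $F_\circ=ZV_\circ$.

The function $\re\Psi_\infty=d(1-\re\chi_\theta)$ is the same in the two models. By \eqref{recursion}, $V=V_\circ\exp(B^2f)$, where $f=\re F-F_\circ$ is real and even. Taylor's formula and convexity of the exponential give
$$V\le V_\circ+V_\circ\,B^2f+\Big(\frac{V_\circ}3+\frac V6\Big)(B^2f)^2 .$$
Multiply by $Z\le1$, integrate, and apply Proposition~\ref{prop:stable} to both fixed points:
$$Z\int V\,dw\le\int F_\circ\,dw+\langle BF_\circ,Bf\rangle+\frac12\|Bf\|^2 .$$
Since $\re F=F_\circ+f$, \eqref{phase} now gives
$$\cH(\nu)\le\int F_\circ\,dw-\frac12\|BF_\circ\|^2=\cH(1-Z,1-Z).$$

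\textbf{(b)} For equal communities with rates $(1-\tau,1-\tau)$, the transform of the fixed point is real and at least $\tau e^{-2d}$. After a change of variables, \eqref{area} therefore expresses $\cH(s,s)$ as the integral over $[0,1-s]$ of a fixed positive function. So $\cH(s,s)$ is strictly decreasing in $s$. For rates $s_1\ne s_2$ we have $Z=\sqrt{(1-s_1)(1-s_2)}<1-\bar s$, and (b) follows from (a).

\textbf{(c)} By symmetry we may take $s_2\ge s_1$. Fix $\bar s<1/2$ and define $h\ge0$ by
$$x=\tanh h=\frac{s_2-s_1}{2(1-\bar s)}.$$
Then $\hat\nu=(1-\bar s)\,e^{i\xi h}\sech h$. By Lemma~\ref{lem:entropy}, $\cH$ is differentiable in $h$, with
\begin{equation}\label{slope}
-\frac{\partial\cH}{\partial h}=-\int F\,(i\xi-x)\,dw=x\int\ent\,d\mu^*+\int\xi\im F\,dw .
\end{equation}
With probability $(1-\bar s)e^{-d}$ the root of the tree is a non-seed without children, and its posterior mean is then $x$. Hence the first term in \eqref{slope} is at least $c_0h$ for small $h$, where $c_0>0$ depends only on $d$.

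Since $\pi_1=\pi_2$, the function $\Psi_\infty$ is real. By \eqref{recursion}, $F=|F|e^{i\varphi}$ with $\varphi=h\xi+T\im F$. Put $N=\|B\im F\|$. The second claim of Proposition~\ref{prop:stable}, together with $|F|\le V$, gives
\begin{equation}\label{odd}
N^2\le|\theta|\int|F|\sin^2\varphi\,dw .
\end{equation}
Since $\|\xi\|\le1$ and $\|V^{1/2}B\|\le1$, it follows that
$$N\le|\theta|^{1/2}\,\|V^{1/2}\varphi\|\le|\theta|^{1/2}(h+N).$$
So $N\le h/(1-|\theta|^{1/2})$. By Cauchy--Schwarz, $|T\im F|\le NK$ almost everywhere. Thus $|\varphi|\le hK_1$, where $K_1=|\xi|+K/(1-|\theta|^{1/2})$ belongs to $L^2(w)$ and depends only on $a$ and $b$.

Using \eqref{odd} again,
$$h\int\xi\im F\,dw=\int\varphi\im F\,dw-(\sgn\theta)N^2\ge\int|F|\,(\varphi\sin\varphi-\sin^2\varphi)\,dw .$$
The last integrand is nonnegative where $|\varphi|\le\pi$, and it is at least $-\varphi^2$ elsewhere. Consequently, for small $h>0$,
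$$-\frac{\partial\cH}{\partial h}\ge h\Big(c_0-\int K_1^2\,1(hK_1>\pi)\,dw\Big).$$
By dominated convergence, this is positive for $0<h\le h_0(a,b)$. Since $\tanh h\le\bar s/(1-\bar s)$, every allocation has $h\le h_0$ once $\bar s$ is small enough. \qed
\end{proof}

\section{Remarks and conclusions}\label{sec:remarks}

For two communities with edge probabilities $a/n$ and $b/n$, any informative side information, or any difference in the community proportions, makes a local algorithm asymptotically as accurate as the best global one. With one-sided seeds, Corollary~\ref{cor:free} gives a classification rule that does not need the community sizes, as sought in \cite{bdo}.

The proof in \cite{yp} strengthens the stringy tree lemma of \cite{ekps}. For symmetric channels, that lemma says that observing one noisy copy of a uniform bit twice is less informative than observing two independent noisy copies once each, in the convex order of posterior means. This fails for the seed channel with rates $(2/3,0)$. Let each copy have correlation $\varepsilon$ with the bit, and let $X$ be the posterior mean. As $\varepsilon\to0$, $\bbE(X/\varepsilon-1/2)_+$ tends to $2/9$ in the first experiment and to only $1/6$ in the second. Our argument avoids this comparison. On the other hand, it uses the Poisson degrees of the SBM, whereas \cite{yp} allows general degree distributions.

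Several questions remain. We have proved Theorem~\ref{thm:seeds}(c) only for small seed proportions, and we do not know whether it holds for all of them. That theorem concerns entropy, and it does not rank allocations by misclassification error. It would also be interesting to extend Proposition~\ref{prop:stable} to degree-corrected models. For kernels with unequal diagonal entries, the computations in \cite{mx2,clm} indicate that uniqueness can fail, and the problem there is to determine when it holds.

\end{document}
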